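# The Price of Transferability for Convolutional Networks That Place Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) that fits inside a small training window keeps its accuracy on arbitrarily large areas. This does not say how far it is from the best large-scale solution. We determine that distance for planar coverage, where agents are placed to minimize the average power needed to reach the nearest one. Every convolutional rule with receptive radius $R$ exceeds the optimal cost by at least a constant times $(\log R)/R^2$, whatever its depth, width or training. One layer with two complex filters, followed by a local readout, attains this rate. If the rule must also respect quarter turns, the best rate becomes $1/R$. Thus a training window must hold order $\varepsilon^{-1}\log(1/\varepsilon)$ agents to reach excess cost $\varepsilon$, and order $\varepsilon^{-2}$ agents under rotation equivariance. The lower bounds also apply to distributed coverage controllers. They hold because a local rule cannot build a crystal without dislocations.

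## I. Introduction

How close to optimal can a large deployment be if its policy was learned from a small one? Owerko et al. [1] showed that, for stationary signals, the mean squared error of a CNN on a window bounds its error on the whole plane. They applied this to a network that places communication agents [2], and observed that its transmit power levels off as the area grows. They could not compare that level with the optimum, because their reference solver does not scale.

That comparison is the purpose of this paper. We make it for coverage [3], a basic placement task whose optimum in the plane is known to be the hexagonal lattice [4], [5]. Placement differs from regression in that the network must break a symmetry. A randomly shifted lattice is a valid stationary label, but its best mean-square prediction is a constant image. A useful network has to select one lattice, and distant parts of it cannot coordinate their selections.

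Earlier work does not quantify this difficulty. Stability theorems show that nearly optimal placements are mostly hexagonal [6], [7], but do not address how they are computed. Simulations show that Lloyd's algorithm stalls in amorphous states [8]. In learning theory, symmetry constraints [9] provably help in regression [10], and injected randomness lets an equivariant model break symmetry [11]. The standard way to obtain a rate is to solve separate blocks of width $R$, as in Karp's partitioning [12], which here gives excess $O(1/R)$. We know of no earlier improvement of this rate for local equivariant rules, and no lower bound on it. The closest result in spirit is due to Holroyd, Schramm and Wilson [13], who use height functions to limit local rules for three-coloring a grid.

Our analysis makes rigorous, for this problem, Kibble's idea that causally separated regions must leave topological defects [14]. We use the geometric rigidity theorem of Friesecke, James and Müller [15]. Summing dislocation energy over annuli is a method from elasticity [16], and our orientation estimate is related to that of Lauteri and Luckhaus [17]. The step that forces dislocations to exist is an approximate, finite-size form of the triviality of cocycles over planar full shifts [18]. The contributions are the following.

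**(C1)** A lower bound of order $(\log R)/R^2$ for every local rule on a square grid, including strided CNNs.

**(C2)** A lower bound of order $1/R$ for rules that also respect quarter turns.

**(C3)** Explicit rules that attain both bounds.

**(C4)** Lower bounds on the convergence rate of distributed coverage controllers.

## II. Learning to Place Agents

Fix an exponent $p\ge2$ and put $\gamma=p/2$. The case $p=2$ is standard in coverage control, and $p=2.52$ is the path loss exponent in [1]. The positive constants $c$ and $C$ depend only on $p$ and may change between lines. We write $B(x,r)$ for a disc and $|U|$ for area.

### A. The coverage cost

**Definition 1.** Let $Y\subset\mathbb R^2$ be a random locally finite set of agents whose law is invariant under shifts in $h\mathbb Z^2$, where $h>0$. Its *density* is the mean number of agents per unit area. Its *cost* is
$$
P(Y)=\frac1{h^2}\,\mathbb E\int_{[0,h]^2}\operatorname{dist}(x,Y)^p\,dx .
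$$

This is the mean power that a uniformly located user needs to reach an agent. At density one, the minimum is the cost $P_{\rm hex}$ of the hexagonal lattice. We study the *excess*
$$
\Delta=P(Y)-P_{\rm hex}.
$$

### B. Local placement rules

A rule is a measurable map $Y=\Phi(X)$ from an input signal to a set of agents.

**Assumption 1.** The input consists of independent channels. Each is a homogeneous Poisson process with i.i.d. marks, a white noise, or an i.i.d. array on $h\mathbb Z^2$.

This covers randomly placed task agents, private random seeds and injected noise. The lower bounds use only that the input is shift invariant and independent over disjoint regions.

**Assumption 2.** The map $\Phi$ commutes with shifts in $h\mathbb Z^2$.

The continuous CNNs of [1] satisfy this for every $h$. For an encoder-decoder on pixels, $h$ is the pixel width times the total stride.

**Assumption 3.** For every region $U$, the set $Y\cap U$ is determined by the input within distance $R$ of $U$.

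The radius $R$ includes the step that extracts points from the output image. There is no restriction on the computation performed within that radius.

**Assumption 4.** The output has density one.

This fixes the budget of agents and the unit of length.

### C. Training on a window

**Theorem 1.** *There is $R_0=R_0(h,p)$ such that every rule satisfying Assumptions 1–4 with $R\ge R_0$ has*
$$
\Delta\ \ge\ c\,\frac{\log R}{R^2}.
$$

**Theorem 2.** *Suppose in addition that the law of $Y$ is invariant under a rotation about the origin whose angle is not a multiple of $\pi/3$. Then, for $R\ge R_0$,*
$$
\Delta\ \ge\ \frac cR .
$$

**Theorem 3.** *For every $R\ge2$ there are two rules satisfying Assumptions 1–4 with the following properties.*

*(a) The first commutes with all translations and has $\Delta\le C(\log R)/R^2$.*

*(b) The second commutes with all translations and rotations, has a rotation-invariant output law, and has $\Delta\le C/R$.*

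The proofs are in Appendices A, B and C.

The transfer bound of [1] has no error term when the receptive field fits inside the training window. A window of width $A$ allows $R$ of order $A$ and contains $n=A^2$ agents on average. Among rules that transfer in this way, the best excess is therefore as follows.

| Symmetry of the rule | Best excess | Agents per window for excess $\varepsilon$ |
|---|---|---|
| Shifts | $\Theta((\log n)/n)$ | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Shifts and quarter turns | $\Theta(n^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Shifts and all rotations | $\Theta(n^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |

The cost itself is rotation invariant. Even so, building that symmetry into the network nearly squares the required training area, and injected noise with the same symmetry does not help.

## III. Representing Placements as Triangulations

Assume $P(Y)<\infty$. Then $Y$ is almost surely nonempty, and shift invariance makes all its Voronoi cells bounded. Join each agent $y$ to the vertices of its cell $V_y$. This triangulates the plane. We call $y$ the *apex* of the triangles in $V_y$.

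For the optimal lattice, every triangle is equilateral with area $1/6$. Its side is $a_0\approx0.62$. Let $\delta(T)$ be the largest deviation of a side length of $T$ from $a_0$. Call $T$ *good* if $\delta(T)\le\delta_0$, and *bad* otherwise. We fix $\delta_0$ so that good triangles have sides shorter than $0.7$ and angles within $5^\circ$ of $60^\circ$. Define
$$
\Lambda(y)=\int_{V_y}|x-y|^p\,dx-(1+\gamma)P_{\rm hex}|V_y|+\gamma P_{\rm hex}.
$$
At density $\lambda$, the mean of $\sum_y\Lambda(y)$ per unit area is
$$
P(Y)-(1+\gamma-\gamma\lambda)P_{\rm hex}. \tag{1}
$$

The first lemma is a quantitative form of the classical convexity proof of the hexagon theorem [4], [5].

**Lemma 1.** *There are a function $e(T)\ge0$ and a constant $\beta\ge0$ such that every cell with $k$ edges satisfies*
$$
\sum_{T\subset V_y}e(T)=\Lambda(y)+\beta(k-6).
$$
*Good triangles have $c\,\delta(T)^2\le e(T)\le C\delta(T)^2$. Bad triangles have $e(T)\ge c(1+|T|)$.*

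Call $z\in\mathbb Z^2$ a *defect* if the closed disc $B(z,3)$ meets a bad triangle. Let $N(U)$ count the defects in $U$, and define the *strain energy*
$$
\mathcal E(U)=\sum_{T\text{ good}}\delta(T)^2\,|T\cap U| .
$$

**Lemma 2.** *Suppose $Y$ has density one. If $U$ is convex and contains a disc of radius $\max(1,h)$, then*
$$
\mathbb E[N(U)+\mathcal E(U)]\le C\Delta|U|.
$$

### A. Charts and dislocations

Call $x$ *regular* if the closed disc $B(x,2)$ meets only good triangles. The regular points form an open set $\Omega$, which contains every point farther than $1$ from all defects.

Regularity is a local property. A good triangle is certified by the empty discs centered at its two Voronoi vertices, and these have radius less than $0.7$. Hence $Y\cap B(x,10)$ determines whether $x$ is regular and, if it is, which triangles contain $x$.

Fix a reference tiling by equilateral triangles of side $a_0$, with one side horizontal. Let $G$ be its group of orientation-preserving symmetries. A *chart* is a continuous map from an open subset of $\Omega$ to the plane that agrees, on each triangle, with an orientation-preserving affine map of that triangle onto a reference tile.

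Exactly six triangles meet at a regular vertex, so charts exist near every point of $\Omega$. On a connected set, two charts differ by a unique element of $G$. A chart can therefore be continued uniquely along any path in $\Omega$, and charts exist on all simply connected open subsets.

Continuing a chart around a loop changes it by an element of $G$, called the *holonomy* of the loop. Nontrivial holonomy records a dislocation, such as the end of an extra row of agents, or a rotational defect.

We use the following theorem [15, Theorem 3.1], combined with the Poincaré inequality. If $U$ is a disc or square of diameter $s$ and $f\in H^1(U;\mathbb R^2)$, there is a rigid motion $M(x)=Qx+b$, with $Q\in SO(2)$, such that
$$
\int_U\big(|\nabla f-Q|^2+s^{-2}|f-M|^2\big)\le C\int_U\operatorname{dist}(\nabla f,SO(2))^2. \tag{2}
$$
For a chart, the right side is at most $C\mathcal E(U)$.

**Lemma 3.** *Let $U=\{x:s<|x-z|<2s\}\subset\Omega$, where $s\ge2$. If the holonomy around $U$ is nontrivial, then $\mathcal E(U)\ge c$.*

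The three lemmas are proved in Appendix D.

### B. Grouping defects by scale

Given a finite set $D_0$ of defects, let $D_k$ be a maximal subset of $D_{k-1}$ with pairwise distances at least $10^k$. By summing a geometric series,
$$
\text{every point of }D_0\text{ is within }1.2\cdot10^k\text{ of }D_k. \tag{3}
$$
Both lower bounds use these nested sets.

## IV. Architecture

Both rules in Theorem 3 first produce *candidate* points and a notion of a *smooth* disc. They then apply the same readout, using an independent Poisson channel $\Pi$ of density one:

> Keep each candidate $x$ for which $B(x,1)$ is smooth. Add each $x\in\Pi$ for which $B(x,2)$ is not smooth.

A final dilation sets the density to one.

### A. Two convolutional filters

Choose $k_1,k_2\in\mathbb R^2$ so that $\{x:k_1\cdot x,\ k_2\cdot x\in\mathbb Z\}$ is a hexagonal lattice of density one. Let $\varphi$ be smooth and supported in the unit disc, with $\|\varphi\|_2=1$. Filter two independent complex white noises:
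$$
Z_j(x)=\frac1R\int e^{2\pi i k_j\cdot(x-u)}\,\varphi\Big(\frac{x-u}R\Big)\,dW_j(u),\qquad j=1,2 .
$$
The candidates are the points where $Z_1$ and $Z_2$ are both real and positive. Put
$$
\sigma(x)=\max_j\big|\nabla Z_j(x)/Z_j(x)-2\pi i k_j\big|,
$$
with $\sigma=\infty$ at zeros of either field. A disc is smooth if $\sigma\le c_0$ on it, for a small constant $c_0\le1$.

Phases of filtered noise are used to draw stripe patterns in computer graphics [19]. Here they produce a lattice whose position drifts gradually, so there are no seams between blocks. Each zero of $Z_j$ creates a dislocation. There are order $R^{-2}$ zeros per unit area, and each costs order $\log R$.

### B. A rotation-equivariant rule

Take a second Poisson channel of density one. Each of its points carries a uniform priority and a uniform unit vector, which rotates with the plane. The point and its vector specify a hexagonal lattice of density one.

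The *leader* of $x$ is the point of lowest priority within distance $R$, if there is one. This is the random partition of [20]. A point is a candidate if it lies on its leader's lattice. A disc is smooth if all its points share a leader.

## V. Distributed Coverage Control

The lower bounds extend beyond CNNs. Let agents start as a Poisson process of density one, with independent random seeds. In each round, every agent exchanges arbitrary messages with agents within distance $r$, observes their relative positions, and moves at most $r$. All agents run the same program, with unlimited memory and computation.

**Corollary 1.** *After $T$ rounds, with $rT$ sufficiently large,*
$$
\Delta\ge c\,\frac{\log(rT)}{(rT)^2}.
$$
*If the program commutes with rotations, then $\Delta\ge c/(rT)$.*

*Proof.* The state in a region after one round is determined by the previous state within distance $2r$. Thus Assumption 3 holds with $R=2rT$. Stationary motion preserves density. Apply Theorems 1 and 2 with $h=1$. ∎

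The second bound covers agents with no shared compass, and in particular range-limited Lloyd iterations. Neither momentum nor a learned communication protocol can improve on it.

## VI. Conclusions

For uniform planar coverage, we determined up to constants how close a transferable network can come to the optimum. The best excess is $(\log R)/R^2$ under shift equivariance and $1/R$ once quarter turns are imposed. Overlapping convolutions therefore do substantially better than independent blocks, but only if they share a reference direction.

The lower bounds concern a fixed square grid and local extraction of points. Absolute coordinates, a stride that grows with $R$, or global post-processing fall outside them. Theorem 3 exhibits good rules but does not assert that gradient descent finds them. The rate for nonuniform demand remains open.

## Appendix A: Proof of Theorem 1

Suppose $\Delta\le\varepsilon(\log R)/R^2$. We derive a contradiction when $\varepsilon$ is a small constant and $R$ is large. The notation $o(\cdot)$ refers to $R\to\infty$ with $h$ and $p$ fixed, uniformly over rules.

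Call an event *likely* if its probability is at least $1-C\varepsilon-o(1)$. Write $a\approx b$ if the equality $a=b$ is likely. Each deduction below combines a bounded number of such events.

The translations in $G$ have squared lengths $a_0^2(i^2+ij+j^2)$, with $i,j\in\mathbb Z$. The integer $i^2+ij+j^2$ is odd unless $i$ and $j$ are both even. So, when nonzero, it contains an even number of factors of two. Consequently $6h$ and $6\sqrt2\,h$ are not both translation lengths. Fix $w\in\{(h,0),(h,h)\}$ such that
$$
6|w|\text{ is not the length of a translation in }G. \tag{4}
$$
Let $\rho\in[2R,3R]$ be a multiple of $6|w|$.

At each regular $x\in h\mathbb Z^2$, choose a chart $f_x$ by a fixed convention that uses only the triangles containing $x$, in coordinates centered at $x$. Put $q_x=f_x(x)$, and put $q_x=0$ if $x$ is not regular.

If the segment $[x,y]$ lies in $\Omega$, continuing $f_x$ along it gives $g(x,y)\circ f_y$ for a unique $g(x,y)\in G$. Otherwise let $g(x,y)$ be the identity. This variable is shift equivariant, satisfies $g(y,x)=g(x,y)^{-1}$, and depends only on the input within $R+10$ of the segment.

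**Step 1: Large loops have trivial holonomy.** Let $x,y,z\in h\mathbb Z^2$ have mutual distances at most $60\rho$. We claim that
$$
g(x,y)\,g(y,z)\approx g(x,z). \tag{5}
$$
Put $B=B(x,100\rho)$, let $2B$ be the concentric disc of twice the radius, and let $D_0$ be the set of defects in $2B$. Fix a small constant $c_1$. By Lemma 2 and Markov's inequality, both of the following events are likely:

- $N(2B)+\mathcal E(2B)\le c_1\log R$.
- No defect is within $3R^{3/4}$ of the three segments. This fails with probability $O(R^{-1/4}\log R)$.

Assume both. Call an integer $k\in[1,\frac12\log_{10}R]$ *quiet* if $D_{k+1}=D_k$. At most $|D_0|$ integers in this range are not quiet.

For quiet $k$, the discs $B(v,4\cdot10^k)$ with $v\in D_k$ are disjoint. Add to $B$ those that meet it, which gives a simply connected domain. Then remove their concentric closed discs of radius $2\cdot10^k$. By (3), the remaining domain is at distance at least $0.8\cdot10^k$ from all defects. It therefore lies in $\Omega$. It contains the three segments, and its fundamental group is generated by loops around the holes.

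Suppose the loop through $x,y,z$ has nontrivial holonomy. Then, for each quiet $k$, so does one of the annuli
$$
\{u:2\cdot10^k<|u-v|<4\cdot10^k\}.
$$
Points of this annulus have distance between $0.8\cdot10^k$ and $4\cdot10^k$ from $D_0$, so annuli at different scales are disjoint. Lemma 3 gives
$$
\mathcal E(2B)\ge c\big(\tfrac12\log_{10}R-1-c_1\log R\big).
$$
This exceeds $c_1\log R$ when $c_1$ is small, which proves (5).

**Step 2: Charts preserve large distances.** On the same events, continue $f_x$ to a chart $f$ on the $2s$-neighborhood of $[x,y]$, where $s=R^{3/4}$. For $v\in[x,y]$, let $\bar f(v)$ be the average of $f$ over $B(v,s)$. Then $|\bar f(v)-f(v)|\le Cs$.

Apply (2) on $B(v,2s)$. At all points of the segment within $s$ of $v$, the matrix $\nabla\bar f$ is within $C\sqrt{\log R}/s$ of a single rotation. Chaining $O(R/s)$ such estimates shows that $\nabla\bar f$ is within $CR\sqrt{\log R}/s^2=o(1)$ of one rotation on the whole segment. Integrating along the segment, it is likely that
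$$
|g(x,y)q_y-q_x|=|x-y|+o(R). \tag{6}
$$

**Step 3: Only the input near the endpoints matters.** Let $X_x$ be the input in $B(x,2\rho)$, recentered at the origin. Take $u\in h\mathbb Z^2$ with $10\rho\le|u|\le55\rho$. Choose a grid point $z$ within $h$ of the third vertex of an equilateral triangle on $[0,u]$.

The $(R+10)$-neighborhoods of $[0,u]$ and of $[0,z]\cup[z,u]$ intersect only inside $B(0,2\rho)\cup B(u,2\rho)$. So $g(0,u)$ and $g(0,z)g(z,u)$ are conditionally independent given $(X_0,X_u)$. By (5), they are likely to agree.

Two independent discrete variables agree with probability at most the largest atom of either one. Hence a conditional mode $K_u$ of $g(0,u)$ satisfies
$$
g(x,x+u)\approx K_u(X_x,X_{x+u}). \tag{7}
$$

**Step 4: The endpoints separate.** Let $\xi_1,\xi_2,\xi_3$ and their primed versions be independent copies of $X_0$. Let $u_0$ be the positive multiple of $w$ of length $10\rho$, and let $v$ be $u_0$ turned by a right angle. Consider integer multiples $u$ of $w$ with $10\rho\le|u|\le50\rho$. By (5) and (7),
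$$
K_u(\xi_1,\xi_2)K_v(\xi_2,\xi_3)\approx K_{u+v}(\xi_1,\xi_3).
$$
The right side does not involve $\xi_2$. Therefore
$$
K_u(\xi_1,\xi_2)^{-1}K_u(\xi_1,\xi_2')\approx K_v(\xi_2,\xi_3)K_v(\xi_2',\xi_3)^{-1}. \tag{8}
$$
The left side of (8) does not involve $\xi_3$. Taking $u=u_0$, we see that the right side is likely to be unchanged when $\xi_3$ is replaced by $\xi_3'$. By Fubini's theorem, this remains true for some fixed value $\xi^*$ of $\xi_3'$. Put $F(\xi)=K_v(\xi,\xi^*)^{-1}$, which does not depend on $u$. For every $u$ under consideration, (8) now gives
$$
K_u(\xi_1,\xi_2')F(\xi_2')^{-1}\approx K_u(\xi_1,\xi_2)F(\xi_2)^{-1}.
$$
Apply this also to $-u$, using $K_{-u}(\xi_2,\xi_1)\approx K_u(\xi_1,\xi_2)^{-1}$. It follows that $F(\xi_1)K_u(\xi_1,\xi_2)F(\xi_2)^{-1}$ is likely to be unchanged when either argument is resampled. It is thus likely to equal an independent copy of itself, and so to equal a constant $\chi(u)\in G$. That is,
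$$
K_u(\xi_1,\xi_2)\approx F(\xi_1)^{-1}\chi(u)F(\xi_2). \tag{9}
$$

**Step 5: The contradiction.** Take positive multiples $u,u'$ of $w$ with lengths at least $10\rho$ and total length at most $50\rho$. By (5), (7) and (9),
$$
\chi(u)\chi(u')=\chi(u+u').
$$
This identity is exact, because both sides are constants and they agree with positive probability.

Put $\kappa=\chi(u_0+w)\chi(u_0)^{-1}$. For $u=u_0,u_0+w,\dots,2u_0-w$, we have
$$
\chi(u+w)\chi(u_0)=\chi(u)\chi(u_0+w),
$$
so $\chi(u+w)=\chi(u)\kappa$. Write $u_0=6mw$, where $m$ is an integer. Then
$$
\chi(u_0)^2=\chi(2u_0)=\chi(u_0)\kappa^{6m}.
$$
The sixth power of any element of $G$ is a translation. Say $\kappa^6$ translates by $b$. Then $\chi(u_0)$ translates by $t=mb$, and $\chi(2u_0)$ translates by $2t$.

Write $q_x=q(X_x)$ and set
$$
V=F(\xi_2)q(\xi_2)-F(\xi_1)q(\xi_1).
$$
The vectors $V$ and $-V$ have the same law. By (6), (7) and (9), each of the four relations
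$$
|t\pm V|=|u_0|+o(R),\qquad |2t\pm V|=2|u_0|+o(R)
$$
is likely, so they hold together for some value of $V$. The parallelogram identity gives
$$
|t|^2+|V|^2=|u_0|^2+o(R^2),\qquad 4|t|^2+|V|^2=4|u_0|^2+o(R^2).
$$
Subtracting, $|t|=(1+o(1))|u_0|$, and hence $|b|=(1+o(1))\,6|w|$. The translation lengths of $G$ form a closed discrete set, so this contradicts (4) for large $R$. ∎

## Appendix B: Proof of Theorem 2

For regular $x$, put $\psi(x)=e^{6i\theta}$, where $\theta$ is the direction of the Voronoi edge of the triangle containing $x$. Put $\psi(x)=0$ elsewhere. This defines $\psi$ almost everywhere.

Let $\rho=10R$ and $S=B(0,\rho)$, and let $\bar\psi$ be the average of $\psi$ over $S$. Let $D_0$ be the set of defects in $B(0,10\rho)$, and put
$$
m=1+|D_0|+\mathcal E(B(0,10\rho)).
$$
We prove the deterministic inequality
$$
|\bar\psi|\ge0.9-Cm/\rho. \tag{10}
$$

This implies the theorem. Rotating $Y$ by $\alpha$ multiplies $\bar\psi$ by $e^{6i\alpha}$, so the assumed invariance gives $\mathbb E\bar\psi=0$. Values of $\psi$ at distance greater than $2R+20$ are independent. For $R\ge20$, it follows that
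$$
\mathbb E|\bar\psi|^2\le(2R+20)^2/\rho^2\le0.09.
$$
Taking expectations in (10) and using Lemma 2 gives $0.6\le C/\rho+C\Delta\rho$, as required.

**Step 1: Local orientations.** Start with a square grid whose side is a power of two in $(\rho/2,\rho]$. Repeatedly split into four any square $Q$ of side $s>1$ with $\operatorname{dist}(Q,D_0)<4s$. Keep the final squares that meet $B(0,2\rho)$. Call a square *clear* if $\operatorname{dist}(Q,D_0)\ge4s$. The other squares have side one, and there are at most $Cm$ of them.

A square produced by a split lies entirely within $11s$ of some defect. Consequently, touching squares have sides within a factor of two. Also, the concentric triples $3Q$ of clear squares lie in $\Omega\cap B(0,5\rho)$ and have bounded overlap.

On a good triangle, the gradient of a chart is within $C\delta(T)$ of a rotation through $-\theta$ modulo $\pi/3$. Thus (2) gives, for each clear $Q$, a unit complex number $\psi_Q$ with
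$$
\int_{3Q}|\psi-\psi_Q|^2\le C\mathcal E(3Q). \tag{11}
$$
Put $E_Q=1+\mathcal E(3Q)$ for clear squares. For the others, put $E_Q=1$ and $\psi_Q=1$. If $Q$ has side $s$ and touches $Q'$, then
$$
s^2|\psi_Q-\psi_{Q'}|^2\le C(E_Q+E_{Q'}). \tag{12}
$$
For two clear squares, this follows from (11) on the smaller one. Otherwise $s\le2$ and it is immediate.

By bounded overlap, $\sum E_Q\le Cm$ over any family of $O(m)$ squares. There may be more squares than this, because an isolated cluster of defects is surrounded by squares at many scales. The next step removes them.

**Step 2: Removing isolated clusters.** For $1\le10^k\le\rho/1000$, call $z\in D_k$ *isolated* if no other point of $D_k$ is within $100\cdot10^k$. Associate with it the open disc $B(z,20\cdot10^k)$.

By (3), each point of $D_0$ is either within $1.2\cdot10^k$ of such a $z$ or farther than $98\cdot10^k$ from it. Hence any two associated discs are nested or disjoint. Let $U$ be the union of the maximal discs that meet $S$. There are at most $|D_0|$ of these, and they lie in $B(0,1.04\rho)$.

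The *rim* of such a disc is the set $4\cdot10^k\le|x-z|\le20\cdot10^k$. Points of the rim have distance comparable to $10^k$ from $D_0$. So the rim meets $O(1)$ squares, all of side comparable to $10^k$, and these are connected under touching. Conversely, each square meets $O(1)$ rims.

We claim that only $O(m)$ squares meet $S\setminus U$. There are $O(1)$ with side $s>\rho/10^4$. For any other, choose $k$ with $s\le10^k<10s$. The square lies in $B(z,13\cdot10^k)$ for some $z\in D_k$. This $z$ is not isolated, since otherwise the square would lie in $U$. Each pair $(z,k)$ accounts for $O(1)$ squares.

Of two points of $D_k$ within $100\cdot10^k$ of each other, at least one is missing from $D_{k+3}$. Each point has $O(1)$ such neighbors. The number of nonisolated pairs $(z,k)$ is therefore at most
$$
C\sum_k\big(|D_k|-|D_{k+3}|\big)\le C|D_0|,
$$
which proves the claim.

**Step 3: A function of small variation.** Define $\tilde\psi=\psi_Q$ on $Q\setminus U$. On each maximal disc, let $\tilde\psi$ equal $\psi_Q$ for one square $Q$ meeting its rim.

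Each jump of $\tilde\psi$ in $S$ lies on an edge of a square or on the boundary of a maximal disc. Apply (12) across the edges and along the bounded chains of squares that cover the rims. Only $O(m)$ squares are involved, and $\sqrt{E_Q}\le E_Q$. Hence the total variation of $\tilde\psi$ in $S$ is at most $Cm$.

Since $|\tilde\psi|=1$, the Poincaré inequality for functions of bounded variation shows that its average over $S$ has modulus at least $1-Cm/\rho$.

By (11) and (12), the integral of $|\psi-\tilde\psi|^2$ over $S\setminus U$ and the rims is at most $Cm$. The rest of $S$ lies in the central parts of the discs, whose total area is at most $(4/20)^2(1.04)^2|S|<0.045|S|$. The averages of $\psi$ and $\tilde\psi$ therefore differ by at most $0.09+C\sqrt m/\rho$. This proves (10). ∎

## Appendix C: Proof of Theorem 3

For bounded $R$, the rule $Y=\Pi$ suffices. We analyze the rules of Section IV for large $R$, before the final dilation.

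**Step 1: Most discs are smooth.** In the first rule, $e^{-2\pi ik_j\cdot u}dW_j(u)$ is again complex white noise. Hence
$$
Z_j(x)=e^{2\pi ik_j\cdot x}A_j(x/R),
$$
where $A_j$ has the law of the smooth Gaussian field $A=\varphi*W$. This law does not depend on $R$.

Let $\sigma^*(x)=\sup_{B(x,11)}\sigma$. If $\sigma^*(0)>t$ with $t\le1$, then one of the two fields satisfies
$$
|A(0)|\le\frac{12M}{Rt},\qquad M=\sup_{B(0,1)}|\nabla A|.
$$
Gaussian regression writes $A$ as $A(0)$ times a fixed smooth function, plus a field independent of $A(0)$. Thus $M\le C|A(0)|+M'$, where $M'$ is independent of $A(0)$. Sobolev embedding gives $\mathbb E M'^2<\infty$.

For large $Rt$, the displayed event therefore implies $|A(0)|\le24M'/(Rt)$. A standard complex Gaussian has $\mathbb P(|A(0)|\le r)\le r^2$. It follows that $\mathbb P(\sigma^*(0)>t)\le C/(Rt)^2$ for all $t\le1$, the case of bounded $Rt$ being trivial. Integrating in $t$,
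$$
\mathbb E\min(1,\sigma^*(0))^2\le C\frac{\log R}{R^2}. \tag{13}
$$

In the second rule, $B(0,1)$ is smooth if the point of lowest priority in $B(0,R+1)$ exists and lies in $B(0,R-1)$. This fails with probability at most $C/R$.

Put $\eta=R^{-2}$ for the first rule and $\eta=R^{-1}$ for the second. Covering by overlapping unit discs gives, in both cases,
$$
\mathbb P\big(B(x,t)\text{ is not smooth}\big)\le Ct^2\eta,\qquad t\ge1. \tag{14}
$$

**Step 2: Smooth discs contain near-perfect lattices.** On a smooth disc in the first rule, choose continuous arguments of $Z_1$ and $Z_2$. Define $f$ by $k_j\cdot f=\arg Z_j/2\pi$. Then $|\nabla f-I|\le C\sigma$, and the candidates are the preimages under $f$ of the hexagonal lattice. In the second rule, the candidates in a smooth disc form part of an exact lattice.

The hexagonal lattice has covering radius $a_0<0.63$ and spacing greater than one. For small $c_0$, the contraction mapping theorem gives the following facts.

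1. Retained candidates are at least $1/2$ apart.
2. If $B(x,2)$ is smooth, a retained candidate lies within distance one of $x$. Consequently $\operatorname{dist}(0,Y)\le1+d$, where $d=\operatorname{dist}(0,\Pi)$.
3. If $y$ is an agent and $B(y,10)$ is smooth, then $y$ is a candidate and its cell is a hexagon made of good triangles. These have $\delta(T)\le C\sup_{B(y,10)}\sigma$ in the first rule and $\delta(T)=0$ in the second.

The last fact uses that the cell's vertices are circumcenters of nearly equilateral triples of agents.

**Step 3: Summing the cost.** For the agents in fact 3, Lemma 1 gives $\Lambda(y)=\sum e(T)$. In the second rule this is zero. In the first it is at most
$$
C\int_{B(y,1/4)}\min(1,\sigma^*(x))^2\,dx,
$$
so by fact 1 and (13) these agents contribute at most $C(\log R)/R^2$ per unit area.

For the remaining agents, use $\Lambda(y)\le\int_{V_y}|x-y|^pdx+\gamma P_{\rm hex}$. Their density is at most $C\eta$, by fact 1, (14) and the independence of $\Pi$. If one of them is nearest to the origin, then $B(0,d+11)$ is not smooth. Since $d$ is independent of smoothness, their integrals contribute at most
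$$
C\eta\,\mathbb E\big[(1+d)^p(d+11)^2\big]\le C\eta
$$
per unit area.

Let $\eta'$ be $(\log R)/R^2$ for the first rule and $1/R$ for the second. The density satisfies $0<\lambda\le C$. By (1) and the convexity of $\lambda^{-\gamma}$,
$$
P(Y)\le(1+\gamma-\gamma\lambda)P_{\rm hex}+C\eta'\le\lambda^{-\gamma}P_{\rm hex}+C\eta'.
$$
Dilate the input and output by $\sqrt\lambda$. The density becomes one and the cost is multiplied by $\lambda^\gamma$, so $\Delta\le C\eta'$. The receptive radius is at most $\sqrt\lambda(R+2)\le CR$. Replacing $R$ by $R/C$ completes the proof. ∎

## Appendix D: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put the apex at the origin. Describe $T$ by its apex angle $\alpha\in(0,\pi)$, its area $a$, and a parameter $s$ such that the sides at the apex have lengths $re^{s}$ and $re^{-s}$. Here $r^2=2a/\sin\alpha$. Then
$$
\int_T|x|^pdx=2ar^p\iint_{u,v\ge0,\ u+v\le1}\big(u^2e^{2s}+v^2e^{-2s}+2uv\cos\alpha\big)^\gamma\,du\,dv
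=a^{1+\gamma}J(\alpha,s).
$$
The function $J$ is smooth and even in $s$, and $\partial_s^2J>0$ because $\gamma\ge1$. Also $J\ge c$, since a centered disc minimizes this moment at fixed area.

Put $\mu=(1+\gamma)P_{\rm hex}$. The maximum over $a$ of $\mu a-a^{1+\gamma}J$ equals $b_0J^{-1/\gamma}$ for a constant $b_0>0$. Define
$$
\Psi(\alpha)=b_0J(\alpha,0)^{-1/\gamma}.
$$
This is the maximum of $\int_T(\mu-|x|^p)dx$ over triangles with apex angle $\alpha$. By the choice of $\mu$, the maximizer at $\alpha=\pi/3$ is the equilateral triangle $T_0$ of area $1/6$. In particular, $6\Psi(\pi/3)=\gamma P_{\rm hex}$.

We show that $\Psi''<0$. Put $\omega(r)=\mu r^2/2-r^{p+2}/(p+2)$. For an isosceles triangle of height $t$, the integral being maximized is
$$
2\int_0^{\alpha/2}\omega(t\sec\theta)\,d\theta.
$$
Therefore $\Psi'(\alpha)=\omega(r(\alpha))$, where $r(\alpha)$ is the leg length of the maximizer. Optimality in $t$ says that $|x|^p$ has mean $\mu$ on the base:
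$$
r(\alpha)^p\int_0^1\big(\cos^2\tfrac\alpha2+u^2\sin^2\tfrac\alpha2\big)^\gamma du=\mu .
$$
The integral is less than one and has negative derivative in $\alpha$. Thus $r^p>\mu$ and $r'>0$, which gives $\Psi''=r(\mu-r^p)r'<0$.

Let $\ell$ be the tangent line to $\Psi$ at $\pi/3$, and define
$$
e(T)=\int_T(|x|^p-\mu)\,dx+\ell(\alpha).
$$
Since $\ell\ge\Psi\ge0$ on $(0,\pi)$, we have $\beta=\ell(0)\ge0$. The apex angles in a cell sum to $2\pi$, so
$$
\sum\ell(\alpha)=\gamma P_{\rm hex}+\beta(k-6).
$$
This is the claimed identity. For the bounds, write
$$
e(T)=\big[\ell(\alpha)-\Psi(\alpha)\big]+b_0\big[J(\alpha,0)^{-1/\gamma}-J(\alpha,s)^{-1/\gamma}\big]+\big[a^{1+\gamma}J-\mu a+b_0J^{-1/\gamma}\big].
$$
All three terms are nonnegative. Near $T_0$, they are comparable to the squares of $\alpha-\pi/3$, of $s$, and of the deviation of $a$ from its maximizing value. These are smooth local coordinates on triangles, so $e(T)$ is comparable to $\delta(T)^2$ there.

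Outside any neighborhood of $T_0$, the function $e$ is bounded away from zero. The first term handles $\alpha$ away from $\pi/3$, by strict concavity. The second then handles $s$ away from zero. The third handles the remaining cases, by convexity in $a$. Finally, $J\ge c$ gives $e(T)\ge ca$ for large $a$. ∎

*Proof of Lemma 2.* Join two agents if their cells share an edge. This graph is planar, so any $n$ agents span at most $3n$ edges. Counting edges of length at most $t$ in growing squares, and then letting $t\to\infty$, shows that the mean number of edges per cell is at most six.

By (1) and Lemma 1, the mean of $\sum e(T)$ per unit area is at most $\Delta$. Hence the strain energy, the number of bad triangles and the area of bad triangles each have mean at most $C\Delta$ per unit area.

Let $z$ be a defect, so that some $x\in B(z,3)$ lies in a bad triangle. If its apex is within $2$ of $x$, then $B(z,5)$ contains the apex of a bad triangle. Otherwise all of $B(x,1)$ is farther than $1$ from $Y$, and so is covered by bad triangles.

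Thus $N(U)$ is at most $C$ times the sum of the number of bad triangles with apex within $5$ of $U$ and the bad area within $5$ of $U$. The squares of the grid $h\mathbb Z^2$ that meet this neighborhood have total area at most $C|U|$. Taking expectations proves the lemma. ∎

*Proof of Lemma 3.* Let $U_0,\dots,U_{40}=U_0$ be open discs of radius $s/2$, with centers equally spaced around the circle $|x-z|=3s/2$. Consecutive discs overlap in a set containing a disc of radius $s/4$. Continue a chart through them, obtaining $f_0,\dots,f_{40}=g\circ f_0$, where $g$ is the holonomy.

By (2), there are rigid motions $M_i$ such that $|f_i-M_i|^2$ has average at most $C\mathcal E(U)$ on $U_i$. We may take $M_{40}=g\circ M_0$. Consecutive charts agree on their overlap, and $M_i-M_{i+1}$ is affine. Therefore
$$
|M_i-M_{i+1}|\le C\sqrt{\mathcal E(U)}\quad\text{on }B(z,2s).
$$
Summing over $i$, we find that $g$ moves every point of the disc $M_0(U_0)$ by at most $C\sqrt{\mathcal E(U)}$. This disc has radius at least one. A nontrivial element of $G$ is a translation by at least $a_0$ or a rotation by at least $\pi/3$, so it moves some point of the disc by at least $a_0$. Hence $\mathcal E(U)\ge c$. ∎

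## References

[1] D. Owerko, C. I. Kanatsoulis, J. Bondarchuk, D. J. Bucci Jr, and A. Ribeiro, "Transferability of convolutional neural networks in stationary learning tasks," arXiv:2307.11588, 2023.

[2] D. Mox, V. Kumar, and A. Ribeiro, "Learning connectivity-maximizing network configurations," *IEEE Robot. Autom. Lett.*, 2022.

[3] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, 2004.

[4] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[5] D. J. Newman, "The hexagon theorem," *IEEE Trans. Inf. Theory*, 1982.

[6] P. M. Gruber, "Optimal configurations of finite sets in Riemannian 2-manifolds," *Geom. Dedicata*, 2001.

[7] D. P. Bourne, M. A. Peletier, and F. Theil, "Optimality of the triangular lattice for a particle system with Wasserstein interaction," *Commun. Math. Phys.*, 2014.

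[8] M. A. Klatt et al., "Universal hidden order in amorphous cellular geometries," *Nat. Commun.*, 2019.

[9] T. Cohen and M. Welling, "Group equivariant convolutional networks," *ICML*, 2016.

[10] B. Elesedy and S. Zaidi, "Provably strict generalisation benefit for equivariant models," *ICML*, 2021.

[11] H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba, "Improving equivariant networks with probabilistic symmetry breaking," *ICLR*, 2025.

[12] R. M. Karp, "Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane," *Math. Oper. Res.*, 1977.

[13] A. E. Holroyd, O. Schramm, and D. B. Wilson, "Finitary coloring," *Ann. Probab.*, 2017.

[14] T. W. B. Kibble, "Topology of cosmic domains and strings," *J. Phys. A*, 1976.

[15] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Commun. Pure Appl. Math.*, 2002.

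[16] L. De Luca, A. Garroni, and M. Ponsiglione, "Γ-convergence analysis of systems of edge dislocations: the self energy regime," *Arch. Ration. Mech. Anal.*, 2012.

[17] G. Lauteri and S. Luckhaus, "An energy estimate for dislocation configurations and the emergence of Cosserat-type structures in metal plasticity," arXiv:1608.06155, 2016.

[18] K. Schmidt, "The cohomology of higher-dimensional shifts of finite type," *Pacific J. Math.*, 1995.

[19] T. Tricard et al., "Procedural phasor noise," *ACM Trans. Graph.*, 2019.

[20] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, 2005.
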